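\documentclass{article}
\usepackage{times,amsmath,amssymb}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{Robust Monitoring of Stealthy Diffusion\\ under Many Small Edge Manipulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $(\alpha,\beta)$-Monitoring game, in which an attacker places $c_1$ seeds in an $n$-node network and alters the propagation probabilities of $c_2$ edges. Tang's $(1-1/\eu)$-approximation for the defender enumerates all attacks, so it needs both budgets to be constant. We replace the bound on the number of altered edges by a bound $\kappa\ge1$ on the sum of their squared normalized changes. For fixed $c_1$ and $\eps$ and \emph{every} $c_2$, our randomized algorithm finds a $(1-1/\eu-\eps)$-approximate mixed strategy in time $n^{O(\kappa^2)}$. If an additive loss of $\eps$ is allowed, the time is $2^{O(\kappa^2)}\mathrm{poly}(n)$, and under randomized Gap-ETH the exponent $\kappa^2$ in this second bound is optimal. When the adjustable intervals are centered at the original probabilities, we also obtain the ratio $1-1/\eu-\eps$ in time $2^{O(c_2^2)}\mathrm{poly}(n)$, whatever their widths.
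\end{abstract}

\section{Introduction}

A worm or a disease that spreads through a network can be caught by monitors placed on a few nodes. Tang \cite{tang} modeled their placement as the zero-sum \emph{$(\alpha,\beta)$-Monitoring} game under the Independent Cascade (IC) model. The attacker wants to infect $\alpha$ nodes and to stay unnoticed until $\beta$ nodes are infected. To this end it picks $c_1$ seeds and moves the propagation probabilities of $c_2$ edges within given intervals. The defender randomizes over sets of $k$ monitors.

The main theorem of \cite{tang} says that a double-oracle method returns a $(1-1/\eu)$-approximate mixed strategy. On a network with $n$ nodes and $m$ edges, each call to its attacker oracle examines $O(n^{c_1}(2m)^{c_2})$ attacks. This is exponential for an attacker that changes the behavior of a whole population slightly. Yet slight changes can decide the game. Take a star with $N$ leaves, probabilities $1/2$, and $\alpha\approx N/2+C\sqrt N$ for a large constant $C$. Adding $2C/\sqrt N$ to every probability turns an outbreak that almost never reaches $\alpha$ nodes into one that almost always does.

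We measure such an attacker by its \emph{distortion} $\kappa$. This is the largest value of
\[
\sum_{e}\Big(\frac{q_e-p_e}{p_e(1-p_e)}\Big)^2
\]
over its attacks, or $1$ if that is larger, where $p_e$ is the original probability and $q_e$ the altered one. In the star example $\kappa=64C^2$, whatever the value of $N$. Our contributions are the following.

(1) For every $c_2$, we compute a $(1-1/\eu-\eps)$-approximate strategy in randomized time $n^{c_1+O(\kappa^2/\eps^4)}$. With additive loss $\eps$, the time is $2^{O(\kappa^2/\eps^4)}n^{c_1+O(1)}$ (Theorem \ref{thm:main}). Suppose, for example, that all $p_e$ lie in $[0.1,0.9]$ and that every edge may be moved by $O(1/\sqrt m)$. Enumeration then takes exponential time, while our algorithm is polynomial for fixed $c_1$ and $\eps$.

(2) For centered intervals of any width, as used in the experiments of \cite{tang}, we obtain the same ratio in time $(2^{c_2}/\eps)^{O(c_2)}n^{c_1+O(1)}$. Thus $c_2$ no longer appears in the exponent of the network size.

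(3) Under randomized Gap-ETH, time $2^{o(\kappa^2)}\mathrm{poly}(n)$ is impossible (Theorem \ref{thm:gap}). So for fixed $c_1$ and a small fixed additive loss, polynomial time extends to $\kappa=O(\sqrt{\log n})$ and no further. Under randomized SETH, the exponent $c_1$ is necessary, and so is the exponent $c_2$ when the distortion is unrestricted (Theorem \ref{thm:seth}).

The improvement lies in the running time and in the class of attackers that can be handled. The constant $1-1/\eu$ cannot be raised in general unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Lemma \ref{lem:np}).

\section{Related Work}

The closest work is \cite{tang}. It combines the monitoring problem of Haghtalab et al.\ \cite{haghtalab} with the interval model of He and Kempe \cite{hk14,hk16}. Its theorem treats payoffs as known exactly and does not bound the number of iterations.

Mixed strategies against a list of submodular objectives were computed in \cite{krause,chen} with ratio $1-1/\eu$ and additive loss. Kawase and Sumita \cite{ks} obtained the purely multiplicative ratio $1-1/\eu-\eps$. These algorithms are polynomial in the length of the list, which here is the number of attacks. Wilder \cite{wilder} allows exponentially many objectives, but assumes a best-response oracle for the adversary. Building such an oracle for this game is our main task. Related black-box problems arise in explaining classifiers \cite{blt}, where Koriche and Bounia \cite{kb} give a Fourier-based fixed-parameter algorithm. Those problems concern a few coordinates, whereas our attacker may alter all of them.

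The defender's side of our algorithm uses known tools: the concave coverage relaxation of \cite{as}, stochastic gradient ascent on it \cite{karimi}, and no-regret play against best responses \cite{fs,zinkevich}. The attacker oracle borrows two ideas. Its search direction is a discrete form of F\"ollmer's drift \cite{follmer,lehec}. Feeding guessed violated constraints to an online learner is a device used for halfspaces with a margin \cite{dkm}. Our contribution is to show that a sampled and truncated drift points toward any substantially better attack, with a probability that depends on the distortion but not on the number of edges. We also show that the same vector lets us respect the budget $c_2$ exactly.

\section{Diffusion Model and Problem Formulation}

\subsection{Network and Diffusion Model}

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. For $\mathbf q\in[0,1]^E$, let $\mu_{\mathbf q}$ be the law of $X\in\{0,1\}^E$ with independent coordinates and $\Pr[X_e=1]=q_e$. Edge $e$ is \emph{live} if $X_e=1$. In the IC model with seed set $S$, the set $R_j$ of nodes infected by step $j$ consists of the nodes reachable from $S$ along at most $j$ live edges \cite{kkt}. Put $R=\bigcup_jR_j$ and $R_{-1}=\emptyset$.

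The \emph{window} $W$ is the set of nodes at which a monitor detects the outbreak in time. If $|R|<\beta$, then $W=R$. Otherwise $R_{j-1}\subseteq W\subseteq R_j$, where $j$ is the first step with $|R_j|\ge\beta$. Ties within step $j$ may be resolved by any fixed polynomial-time rule that depends on $R_0,\dots,R_j$. Our results hold for every such rule.

\subsection{$(\alpha,\beta)$-Monitoring Game}

\textbf{Attacker's Strategies.} Edge $e$ has a baseline probability $p_e$ and an interval $I_e\subseteq[0,1]$ that is closed and contains $p_e$. An attack is a pair $\theta=\langle S,\mathbf q\rangle$ with $1\le|S|\le c_1$ and $\mathbf q$ \emph{feasible}. This means that $q_e\in I_e$ for all $e$, and $q_e\ne p_e$ for at most $c_2$ edges.

\begin{definition}[Distortion]
Let $\sigma_e=p_e(1-p_e)$. The \emph{shift} of $\mathbf q$ is the vector with entries $(q_e-p_e)/\sigma_e$, where $0/0=0$ and any other division by zero gives $\infty$. The distortion $\kappa$ is the largest squared Euclidean norm of the shift of a feasible vector, or $1$ if that is larger.
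\end{definition}

One computes $\kappa$ by sorting the edges. If every $I_e$ is centered at $p_e$, then $|q_e-p_e|\le\min\{p_e,1-p_e\}\le2\sigma_e$, and hence $\kappa\le\max\{1,4c_2\}$.

\textbf{Defender's Strategies.} A pure strategy is a set $M$ of at most $k$ nodes, where $1\le k\le n$. Its payoff against $\theta=\langle S,\mathbf q\rangle$ is
\[
\rho_\theta(M)=\Pr_{X\sim\mu_{\mathbf q}}\big[\,|R|<\alpha\ \text{ or }\ M\cap W\ne\emptyset\,\big].
\]
A mixed strategy $\mathbf x$ is a distribution over pure strategies, given as a list or as a sampler.

\textbf{Equilibrium.} Let $U(\mathbf x)=\min_\theta\E_{M\sim\mathbf x}\,\rho_\theta(M)$ and $\OPT=\max_{\mathbf x}U(\mathbf x)$. A strategy is $r$-approximate if $U(\mathbf x)\ge r\cdot\OPT$.

Whether $W$ is empty depends only on $S$: if $|S|<\beta$ then $S\subseteq W$, and otherwise $W$ is a function of $S$. Attacks with an empty window merely cap $U$ at a constant that does not depend on $\mathbf x$. A guarantee $U(\mathbf x)\ge r\cdot\OPT-\xi$ with $r\le1$ and $\xi\ge0$ survives such a cap. Our algorithm therefore ignores these seed sets; if no others exist, every strategy is optimal. With them removed, one uniformly random monitor shows that
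\begin{equation}\label{eq:floor}
\OPT\ge1/n.
\end{equation}
Running times count arithmetic operations and tosses of coins with given biases.

\section{Two-Oracle Approach}

\subsection{Algorithm}

Throughout this section $\kappa<\infty$. Until Theorem \ref{thm:main}, we fix parameters $0<\tau\le\eps\le1/10$ and put $H=\ln(1/\tau)$.

The defender maintains a point of $\mathcal Z=\{\mathbf z\in\mathbb R_{\ge0}^V:\sum_vz_v=k\}$. Write $z(W)=\sum_{v\in W}z_v$ and define
\[
h(\mathbf z;S,X)=\begin{cases}1&\text{if }|R|<\alpha,\\ \min\{1,z(W)\}&\text{otherwise.}\end{cases}
\]
Let $L_\theta(\mathbf z)=\E_{X\sim\mu_{\mathbf q}}h(\mathbf z;S,X)$ and $\Lambda(\mathbf z)=\min_\theta L_\theta(\mathbf z)$. These functions are concave in $\mathbf z$. Let $\Lambda^*=\max_{\mathcal Z}\Lambda$. The attacker oracle $\mathrm{AO}(\mathbf z)$ must return an attack $\theta$ with
\begin{equation}\label{eq:ao}
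L_\theta(\mathbf z)\le(1+8\eps)\big(\Lambda(\mathbf z)+\tau\big).
\end{equation}

\begin{algorithm}[h]
\caption{Robust Monitoring}\label{alg:outer}
\begin{algorithmic}[1]
\STATE Let $T=\lceil8k^2n/\tau^2\rceil$ and choose any $\mathbf z_1\in\mathcal Z$.
\FOR{$t=1,\dots,T$}
\STATE $\theta_t=\langle S_t,\mathbf q_t\rangle\leftarrow\mathrm{AO}(\mathbf z_t)$. Draw $X_t\sim\mu_{\mathbf q_t}$.
\STATE Let $\nabla_t$ be a supergradient of $h_t=h(\cdot\,;S_t,X_t)$ at $\mathbf z_t$, either $0$ or the indicator of the window.
\STATE Let $\mathbf z_{t+1}$ be the Euclidean projection of $\mathbf z_t+k\sqrt{2/(nT)}\,\nabla_t$ onto $\mathcal Z$.
\ENDFOR
\STATE Return $\mathrm{DO}(\bar{\mathbf z})$, where $\bar{\mathbf z}=\frac1T\sum_{t\le T}\mathbf z_t$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
If each call to AO satisfies \eqref{eq:ao} with probability at least $1-1/(20T)$, then $\Lambda(\bar{\mathbf z})\ge(1-8\eps)\Lambda^*-3\tau$ with probability at least $9/10$.
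\end{lemma}
\emph{Proof:} Let $\mathbf z^*$ maximize $\Lambda$. The set $\mathcal Z$ has diameter $\sqrt2k$, and $\|\nabla_t\|^2\le n$. The regret bound for projected gradient ascent with step $\eta$ \cite{zinkevich} gives
\[
\sum_t\big(h_t(\mathbf z^*)-h_t(\mathbf z_t)\big)\le k^2/\eta+\eta nT/2=k\sqrt{2nT}\le\tau T.
\]
Each summand lies in $[-1,1]$. Given the past and $\theta_t$, its mean is $L_{\theta_t}(\mathbf z^*)-L_{\theta_t}(\mathbf z_t)$. By Azuma's inequality these means sum to at most $2\tau T$, except with probability $\exp(-\tau^2T/2)<1/20$. If moreover all calls succeed, concavity gives
\[
\Lambda^*\le\frac1T\sum_tL_{\theta_t}(\mathbf z^*)\le(1+8\eps)\big(\Lambda(\bar{\mathbf z})+\tau\big)+2\tau.
\]
Rearranging proves the lemma. $\Box$

\subsection{Defender Oracle}

We first record a routine consequence of Feige's theorem, which fixes the ratio to aim for.

\begin{lemma}\label{lem:np}
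Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $1-1/\eu+\delta$ for a constant $\delta>0$, even when $c_1=1$, $c_2=0$ and $\alpha=\beta$.
\end{lemma}
\emph{Proof:} Given $N$ sets, it is NP-hard to tell whether $k$ of them cover their union or every $k$ of them cover at most a $1-1/\eu+\delta/2$ fraction of it \cite{feige}. Create a sink for each set. Create a node for each element, with edges to the sets containing it and to a private path of $N+2$ nodes. All probabilities are $1$, and $\alpha=\beta=N+3$.

Only element nodes start outbreaks of size $\alpha$. The window of an element contains its sets and otherwise only private nodes. Hence any monitor can be moved to a set node without loss. In the first case $\OPT=1$. Then $O(1/\delta)$ samples from the returned strategy contain, with high constant probability, $k$ sets that refute the second case. $\Box$

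The oracle $\mathrm{DO}(\mathbf z)$ returns the mixed strategy that draws $k$ nodes independently from the distribution $\mathbf z/k$. Let $\gamma_k=1-(1-1/k)^k>1-1/\eu$.

\begin{lemma}\label{lem:do}
$\Lambda^*\ge\OPT$, and $U(\mathrm{DO}(\mathbf z))\ge\gamma_k\Lambda(\mathbf z)$ for all $\mathbf z\in\mathcal Z$.
\end{lemma}
\emph{Proof:} Let $\mathbf z$ be the marginals of an optimal strategy, increased if necessary to sum to $k$. That strategy hits a fixed set $W$ with probability at most $\min\{1,z(W)\}$, which proves the first claim. For any $\mathbf z$, the strategy $\mathrm{DO}(\mathbf z)$ hits $W$ with probability $1-(1-z(W)/k)^k$. This is concave and increasing in $z(W)\in[0,k]$, so it is at least $\gamma_k\min\{1,z(W)\}$. $\Box$

\subsection{Attacker Oracle}

We enumerate the seed sets. Fix $S$ and $\mathbf z$, and put
\[
f(X)=\max\{\tau,h(\mathbf z;S,X)\},\qquad g(\mathbf q)=\E_{X\sim\mu_{\mathbf q}}f(X).
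\]
We must nearly minimize $g$ over the feasible vectors. Neither $g$ nor the feasible set need be convex. We use only that $f$ is easy to evaluate and takes values in $[\tau,1]$.

The next lemma is the main step. It gives a short random vector that, with a probability independent of $m$ and $\tau$, correlates with the direction to a better point. The sampler does not know that point.

\begin{lemma}\label{lem:dir}
Let $F\subseteq E$ and $\mathbf q\in[0,1]^E$ satisfy $\sigma_e>0$ and $|q_e-p_e|\le\sigma_e/4$ for all $e\in F$. Let $D\ge1$ and $B=100H$. In time $\mathrm{poly}(n,D,1/\tau)$ we can sample a vector $\mathbf u$, supported on $F$ and with $\|\mathbf u\|^2\le B$, that has the following property. Let $\mathbf q^*\in[0,1]^E$ be given by $q^*_e=q_e+\sigma_ed_e$, where $\mathbf d$ is supported on $F$ and $\|\mathbf d\|^2\le D$. If $g(\mathbf q^*)\le\eu^{-\eps}g(\mathbf q)$, then
\[
\Pr\big[\langle\mathbf u,\mathbf d\rangle\ge\eps/8\big]\ge\eps^2\eu^{-4D}/1152.
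\]
\end{lemma}
\emph{Proof:} Since $t(1-t)$ is $1$-Lipschitz on $[0,1]$,
\begin{equation}\label{eq:var}
|t-p_e|\le\sigma_e/2\quad\Longrightarrow\quad t(1-t)\ge\sigma_e/2.
\end{equation}
Number the edges $1,\dots,m$. For a probability $t$, write $t[1]=t$ and $t[0]=1-t$. Define
\[
g_i(X)=\E_{Y\sim\mu_{\mathbf q}}f(X_1,\dots,X_i,Y_{i+1},\dots,Y_m)\in[\tau,1],
\]
so that $g_0=g(\mathbf q)$ and $g_m=f(X)$. Let $g_i^b$ be $g_i$ with $X_i$ replaced by $b$. Put
\[
v_i=\sigma_i\,\frac{g_i^1-g_i^0}{g_{i-1}}\quad(i\in F),\qquad v_i=0\quad(i\notin F).
\]
Note that $v_i$ depends only on the prefix $X_{<i}$.

Let $\nu(X)=\mu_{\mathbf q}(X)f(X)/g(\mathbf q)$. Its conditional probabilities are
\[
\nu(X_i=b\mid X_{<i})=q_i[b]\,g_i^b/g_{i-1}.
\]
For $i\in F$ this gives $\nu(X_i=1\mid X_{<i})-q_i=q_i(1-q_i)v_i/\sigma_i$. Hence $|v_i|\le2$ by \eqref{eq:var}.

\emph{The sampler.} Draw one batch of samples $Y\sim\mu_{\mathbf q}$. Replace each expectation in the definition of $v_i$ by the average over this batch, and call the result $\hat v_i$. Apply Hoeffding's inequality and a union bound over the fewer than $2^{m+1}$ prefixes. A batch of size $\mathrm{poly}(m,D,1/\tau)$ then ensures, with probability at least $1/2$, that
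\begin{equation}\label{eq:est}
\|\hat{\mathbf v}(X)-\mathbf v(X)\|\le\eps/(8\sqrt D)\quad\text{for all }X.
\end{equation}
Fix such a batch. Then $\hat v_i$ is also a function of $X_{<i}$.

Next draw $X\sim\nu$ by rejection, accepting a sample of $\mu_{\mathbf q}$ with probability $f(X)$. Within $\lceil1/\tau\rceil$ attempts this succeeds with probability at least $1/2$; otherwise output $0$. Let
\[
J=\Big\{i:\sum_{j\le i}\hat v_j^2\le B\Big\}.
\]
This is an initial segment of $E$, and whether $i\in J$ depends only on $X_{<i}$. Choose a sign vector $\chi$ that is all $+1$, all $-1$, or uniformly random, each with probability $1/3$. Output $u_i=\chi_i\hat v_i$ for $i\in J$, and $u_i=0$ elsewhere. Clearly $\|\mathbf u\|^2\le B$.

\emph{A sufficient event.} Put $w_i=d_iv_i$, so that
\begin{equation}\label{eq:w}
(1+w_i)\,g_{i-1}=q_i^*g_i^1+(1-q_i^*)g_i^0.
\end{equation}
Let $\mathcal G$ be the event that $|\sum_{i\in J}w_i|\ge\eps/4$ or $\sum_{i\in J}w_i^2\ge\eps/4$.

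For $X\in\mathcal G$, we have $\sum_{i\in J}\chi_iw_i\ge\eps/4$ with probability at least $1/32$ over $\chi$. In the first case a constant sign vector works. In the second case, uniform signs give a sum of at least $\frac12(\sum_Jw_i^2)^{1/2}\ge\eps/4$ with probability at least $3/32$, by the Paley--Zygmund inequality and symmetry. By \eqref{eq:est}, a sum of at least $\eps/4$ implies $\langle\mathbf u,\mathbf d\rangle\ge\eps/8$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\nu(\mathcal G)\ge\eps^2\eu^{-4D}/9.
\end{equation}

\emph{A change of measure.} Call $i$ \emph{tilted} if $i\in J$ and $|w_i|\le1/2$. This depends only on $X_{<i}$. Define a distribution $\nu'$ one coordinate at a time. If $i$ is not tilted, use the conditional law of $\nu$. If $i$ is tilted, let $X_i=b$ with probability
\[
q'_i[b]=\frac{q_i^*[b]\,g_i^b}{(1+w_i)\,g_{i-1}}.
\]
These two numbers sum to $1$ by \eqref{eq:w}.

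The density $d\nu'/d\nu$ is the product, over the tilted $i\in F$, of the factors $q_i^*[X_i]/(q_i[X_i](1+w_i))$. Under $\nu$ and given $X_{<i}$, such a factor has mean $1$. Its two values differ by
\[
\frac{|q_i^*-q_i|}{q_i(1-q_i)(1+w_i)}\le4|d_i|,
\]
so its second moment is at most $1+4d_i^2$. Thus $\E_\nu(d\nu'/d\nu)^2\le\eu^{4D}$, and Cauchy--Schwarz gives $\nu(\mathcal G)\ge\nu'(\mathcal G)^2\eu^{-4D}$. The following claim now yields \eqref{eq:goal}.

\begin{claim}
$\nu'(\mathcal G)\ge\eps/3$.
\end{claim}
Outside $\mathcal G$, every $i\in J$ is tilted. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, we also have there
\[
\Pi:=\prod_{i\in J}(1+w_i)\ge\eu^{-\eps/2}.
\]
We split the complement of $\mathcal G$ into two parts.

(1) \emph{The part where $J=E$.} Here the conditional probabilities telescope to $\nu'(X)=\mu_{\mathbf q^*}(X)f(X)/(g(\mathbf q)\Pi)$. This part therefore has $\nu'$-measure at most $\eu^{\eps/2}g(\mathbf q^*)/g(\mathbf q)\le\eu^{-\eps/2}$.

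(2) \emph{The part where $J\ne E$.} The definition of $J$, \eqref{eq:est} and $|v_i|\le2$ give $\sum_Jv_i^2\ge(\sqrt B-1)^2-4$. The indices in $J$ with $|d_i|>1/4$ contribute at most $16\sum_Jw_i^2\le1$ to this sum. Since $H\ge\ln10$,
\[
Q:=\sum_{i\in J,\ |d_i|\le1/4}v_i^2\ \ge\ (\sqrt B-1)^2-5\ \ge\ 81H.
\]
For a tilted $i\in F$ with $|d_i|\le1/4$, \eqref{eq:var} applies to $q_i^*$, and so
\[
|q_i'-q_i^*|=\frac{q_i^*(1-q_i^*)\,|v_i|}{\sigma_i(1+w_i)}\ge\frac{|v_i|}3.
\]
On the whole support of $\nu'$, consider the random variable
\[
\Psi=\prod_{i\text{ tilted}}\sqrt{\frac{q_i^*[X_i]}{q_i'[X_i]}}\;\exp\Big(\frac{(q_i'-q_i^*)^2}2\Big).
\]
Any two probabilities $s,t$ satisfy
\[
\sqrt{st}+\sqrt{(1-s)(1-t)}\le\sqrt{1-(s-t)^2}\le\eu^{-(s-t)^2/2}.
\]
Hence each factor of $\Psi$ has conditional mean at most $1$ under $\nu'$, and $\E_{\nu'}\Psi\le1$. Moreover, $q_i^*[X_i]/q_i'[X_i]=(1+w_i)g_{i-1}/g_i$. On the present part this gives
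\[
\Psi\ge\sqrt{\Pi\,g_0/g_{|J|}}\;\eu^{Q/18}\ge\eu^{-\eps/4}\,\tau^{1/2}\,\tau^{-9/2}.
\]
By Markov's inequality, this part has $\nu'$-measure at most $\eu^{\eps/4}\tau^4\le\eps/10$.

Altogether $\nu'(\mathcal G)\ge1-\eu^{-\eps/2}-\eps/10\ge\eps/3$. This proves the claim and the lemma. $\Box$

\paragraph{Respecting the edge budget.}
We use these directions to move a fractional attack toward the optimum. Rounding a fractional attack may exceed the budget, so we scale it down first. If the scaling hurts, the sampled direction will have substantial weight on the edges of the optimal attack. We can then guess one of those edges and pin it.

Call an endpoint $t$ of $I_e$ \emph{mild} if $0<|t-p_e|\le\sigma_e/4$. A \emph{state} consists of a set $A$ of edges, each pinned to an endpoint, and a vector $\mathbf y\in\mathcal P_A$. To define $\mathcal P_A$, let $c=c_2-|A|$ be the remaining budget. A vector $\mathbf y$ belongs to $\mathcal P_A$ if it vanishes on $A$ and each nonzero entry has the form
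\[
y_e=\omega_e\,\frac{t_e-p_e}{\sigma_e},\qquad t_e\text{ a mild endpoint},\quad 0<\omega_e\le1,
\]
with $\sum_e\omega_e\le c$. We set $\omega_e=0$ where $y_e=0$. Each $\omega_e$ is a convex piecewise linear function of $y_e$. So $\mathcal P_A$ is a box cut by one separable convex constraint, and projection onto it takes a search for one Lagrange multiplier.

Let $\delta=\min\{1,(\eps c)^{-1/2}\}$, with $\delta=1$ if $c=0$. The \emph{point} $\mathbf q$ of the state has the pinned values on $A$, and $q_e=p_e+(1-\delta)\sigma_ey_e$ elsewhere. Finally put
\[
\zeta=\eps/24,\qquad K=\lceil\kappa B/(\eps\zeta^2)\rceil.
\]

\begin{algorithm}[h]
\caption{One Trial of the Attacker Oracle}\label{alg:trial}
\begin{algorithmic}[1]
\STATE $A\leftarrow\emptyset$, $\mathbf y\leftarrow0$.
\FOR{$3K+1$ rounds}
\STATE \emph{Round.} Keep the pinned values. Independently set each $e\notin A$ to $t_e$ with probability $(1-\delta)\omega_e$, and to $p_e$ otherwise. Record the result if it is feasible.
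\STATE Sample $\mathbf u$ by Lemma \ref{lem:dir} at the point of the state, with $F=\{e\notin A:\sigma_e>0\}$ and $D=4\kappa$.
\STATE Toss a fair coin to choose one of the next two lines.
\STATE \quad\emph{Move.} Replace $\mathbf y$ by the projection of $\mathbf y+(\zeta/B)\mathbf u$ onto $\mathcal P_A$.
\STATE \quad\emph{Pin.} If $c\ge1$ and $\mathbf u\ne0$, draw $e$ with probability $u_e^2/\|\mathbf u\|^2$, pin it to a uniformly random endpoint, add it to $A$, and project $\mathbf y$ onto the new $\mathcal P_A$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:trial}
Let $g^*$ be the minimum of $g$ over the feasible vectors. With probability at least $\exp(-O(\kappa^2H\eps^{-3}\ln(1/\eps)))$, Algorithm \ref{alg:trial} records a vector of value at most $(1+4\eps)g^*$.
\end{lemma}
\emph{Proof:} The function $g$ is multilinear. So, as in \cite{hk16,tang}, some feasible minimizer $\mathbf q^*$ has every altered edge at an endpoint.

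Call a state \emph{final} if its point satisfies $g(\mathbf q)\le\eu^\eps g^*$. We first show that reaching a final state suffices. By multilinearity, the rounded vector has expected value $g(\mathbf q)$. By Markov's inequality, its value is at most $g(\mathbf q)/(1-2\eps)\le(1+4\eps)g^*$ with probability at least $2\eps$. If $\delta=1$, it is always feasible. Otherwise the number of edges it alters outside $A$ has mean at most $(1-\delta)c$ and variance at most $c$. This number exceeds $c$ with probability at most $1/(\delta^2c)=\eps$. Thus a final state yields the desired record with probability at least $\eps$.

Now split the shift of $\mathbf q^*$, restricted to $E\setminus A$, as $\mathbf a+\mathbf b$. Here $\mathbf a$ holds the entries of absolute value at most $1/4$, and $\mathbf b$ holds the others. Call a state \emph{consistent} if
\begin{itemize}
\item every $e\in A$ is altered by $\mathbf q^*$ and is pinned to $q_e^*$, and
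\item $\Phi:=\|\mathbf a-\mathbf y\|^2\le\kappa$.
\end{itemize}
The initial state is consistent. In a consistent state, $\mathbf a\in\mathcal P_A$.

Pinning a further altered edge $e$ to $q_e^*$ does not increase $\Phi$. Indeed, the new $\mathcal P_A$ lies in $\{y_e=0\}$, so the update amounts to zeroing coordinate $e$ of both $\mathbf a$ and $\mathbf y$ and then projecting $\mathbf y$ onto a convex set that contains $\mathbf a$.

Consider a consistent state that is not final. The vector $\mathbf d$ of Lemma \ref{lem:dir} is
\[
\mathbf d=(1-\delta)(\mathbf a-\mathbf y)+\mathbf b+\delta\mathbf a.
\]
Since $\|\mathbf b+\delta\mathbf a\|^2\le\kappa$, we have $\|\mathbf d\|^2\le4\kappa$. Hence $\langle\mathbf u,\mathbf d\rangle\ge3\zeta$ with probability at least $\pi:=\eps^2\eu^{-16\kappa}/1152$. At least one of the following three events therefore has probability at least $\pi/3$. We designate one such event for the state.

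(1) $\langle\mathbf u,\mathbf a-\mathbf y\rangle\ge\zeta$. A move then lowers $\Phi$ by at least $2\zeta^2/B-(\zeta/B)^2B=\zeta^2/B$.

(2) $\langle\mathbf u,\mathbf b\rangle\ge\zeta$. By Cauchy--Schwarz, the squared entries of $\mathbf u$ on the support of $\mathbf b$ sum to at least $\zeta^2/\kappa$. A pin chooses an edge of that support with probability at least $\zeta^2/(\kappa B)\ge1/K$.

(3) $\delta\langle\mathbf u,\mathbf a\rangle\ge\zeta$. The squared entries of $\mathbf u$ on the support of $\mathbf a$ sum to at least $\zeta^2/(\delta^2\kappa)\ge\eps\zeta^2c/\kappa$. A pin chooses an edge of that support with probability at least $c/K$. In particular $1\le c\le K$.

Call a round \emph{good} if the designated event occurs and the algorithm acts as just described, choosing the correct endpoint in cases (2) and (3). A good round preserves consistency. In the three cases, its probability is at least $\pi/12$ times $1$, $1/K$ and $c/K$, respectively.

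A run of good rounds from the initial state has at most $\kappa B/\zeta^2\le K$ rounds of type (1). It has at most $16\kappa\le K$ rounds of type (2), because $\mathbf b$ has at most $16\kappa$ nonzero entries. Its rounds of type (3) have distinct values $c\in\{1,\dots,K\}$. Such a run can be extended whenever its state is not final, so it reaches a final state within $3K$ rounds. Along every such run, the product of the conditional probabilities of a good round is at least
\[
(\pi/12)^{3K}\,K^{-16\kappa}\,\frac{K!}{K^K}\ \ge\ (\pi/12)^{3K}K^{-16\kappa}\eu^{-K}.
\]
By backward induction on the rounds, the trial reaches a final state with at least this probability. The bound is $\exp(-O(K(\kappa+\ln(1/\eps))))$, and $K=O(\kappa H/\eps^3)$. $\Box$

\paragraph{What if $c_2$ is small?}
Then it is cheaper to dispense with the fractional attack.

\begin{lemma}\label{lem:small}
Let $c_2\ge1$. Run Algorithm \ref{alg:trial} for $c_2+1$ rounds, always choosing to pin, so that $\mathbf y=0$ throughout. With probability at least $\tau\,(\eu^\kappa c_2/\eps)^{-O(c_2)}$, it records a vector of value at most $(1+4\eps)g^*$.
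\end{lemma}
\emph{Proof:} Each round records the point of its state. In a consistent state that is not final, $\mathbf d=\mathbf a+\mathbf b$ and $\|\mathbf d\|^2\le\kappa$. With probability at least $\pi$ we have $\langle\mathbf u,\mathbf d\rangle\ge3\zeta$. As in case (2) above, the pin is then correct with probability at least $1/(2K)$. After at most $c_2$ correct pins the state is final. The success probability is therefore at least $(\pi/(2K))^{c_2}$. Now use $K=O(\kappa H/\eps^3)$ and $H^{c_2}\le c_2!\,\eu^H=c_2!/\tau$. $\Box$

\begin{theorem}\label{thm:ao}
For $0<\eta\le1/2$, an attack satisfying \eqref{eq:ao} can be found with probability $1-\eta$ in time $n^{c_1}\mathrm{poly}(n,1/\tau,\ln(1/\eta))$ times either of the factors
\[
\exp\big(O(\kappa^2H\eps^{-3}\ln(1/\eps))\big)\qquad\text{and}\qquad(\eu^\kappa c_2/\eps)^{O(c_2)},
\]
the second for $c_2\ge1$.
\end{theorem}
\emph{Proof:} A trial takes time $\mathrm{poly}(n,\kappa,1/\tau)$. For each seed set, repeat the trial of Lemma \ref{lem:trial} or Lemma \ref{lem:small} often enough to bring its failure probability down to $\eta/2$. Only the best seed set needs to succeed. Since $f\ge\tau$, sampling estimates the values of all recorded attacks within factors $1\pm\eps$, with total failure probability $\eta/2$ and within the stated time. Return the attack with the smallest estimate. Then \eqref{eq:ao} follows from $h\le f\le h+\tau$ and $(1+4\eps)(1+\eps)/(1-\eps)\le1+8\eps$. $\Box$

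\subsection{Put It All Together}

\begin{theorem}\label{thm:main}
Consider an $(\alpha,\beta)$-Monitoring game with finite distortion $\kappa$ and arbitrary $\alpha,\beta,k,c_1,c_2$. Let $0<\eps<1$ and $\gamma_k=1-(1-1/k)^k>1-1/\eu$. With probability at least $9/10$, we can compute a mixed strategy $\mathbf x$ with
\begin{enumerate}
\item[(i)] $U(\mathbf x)\ge(1-\eps)\gamma_k\OPT$, in time $n^{c_1+O(\kappa^2/\eps^4)}$;
\item[(ii)] $U(\mathbf x)\ge\gamma_k\OPT-\eps$, in time $2^{O(\kappa^2/\eps^4)}\,n^{c_1+O(1)}$;
\item[(iii)] $U(\mathbf x)\ge(1-\eps)\gamma_k\OPT$, in time $(\eu^\kappa c_2/\eps)^{O(c_2)}\,n^{c_1+O(1)}$, for $c_2\ge1$.
\end{enumerate}
For centered intervals, the time in (iii) is $(2^{c_2}/\eps)^{O(c_2)}n^{c_1+O(1)}$.
\end{theorem}
\emph{Proof:} Run Algorithm \ref{alg:outer} with accuracy $\eps'=\eps/11$ and the oracle of Theorem \ref{thm:ao}. Lemmas \ref{lem:outer} and \ref{lem:do} give
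\[
U(\mathbf x)\ge\gamma_k\big((1-8\eps')\OPT-3\tau\big).
\]
For (ii), take $\tau=\eps'$. For (i) and (iii), take $\tau=\eps'/n$, which is at most $\eps'\OPT$ by \eqref{eq:floor}. The time bounds follow from Theorem \ref{thm:ao}, since $T=\mathrm{poly}(n/\eps)$ and $\ln^2(1/\eps')=O(1/\eps)$. For centered intervals, $\kappa\le4c_2$. $\Box$

\section{Lower Bounds}

We use the following two hypotheses, both for randomized algorithms.

\emph{Gap-ETH} \cite{dinur,mr}, in its bounded-occurrence form, asserts that there are constants $\delta_0,\lambda_0,\Delta_0>0$ with the following property. Consider 3-CNF formulas with $\ell$ clauses in which each variable occurs at most $\Delta_0$ times. No $O(2^{\lambda_0\ell})$-time algorithm distinguishes the satisfiable ones from those in which at most $(1-\delta_0)\ell$ clauses can be satisfied.

\emph{SETH} is used through the following consequence \cite{pw}. For fixed $c\ge2$ and $\delta>0$, no $O(N^{c-\delta})$-time algorithm decides whether $c$ of $N$ given sets cover a universe of size $\mathrm{polylog}(N)$.

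Fix a ratio $r\in(1/2,1]$ and an integer $L$ with $r-3/L>1/2$. Put $\xi=1/L^2$. An algorithm for the defender returns a strategy and not the value of the game, so our reductions must read the answer from the strategy. For this we add a \emph{decoy}, a separate out-star on $\alpha$ nodes. With $k=1$, let $x_{\mathrm{dec}}$ be the probability that the monitor lies in the decoy. A constant number of samples estimates $x_{\mathrm{dec}}$ to any constant accuracy. Below, edges have the fixed probability $1$ unless stated otherwise.

Consider sets $C_1,\dots,C_N\subseteq\Omega$, an integer target $t\ge1$, a budget $c_2$, and a probability $p$ in an interval $I$. Each set is \emph{open} independently with probability $p$, except that up to $c_2$ of these probabilities may be moved within $I$. Let $\varphi$ be the largest achievable probability that the open sets cover at least $t$ elements.

\begin{lemma}\label{lem:gadget}
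From these data we can build a game of size $O(N(|\Omega|+t))$ with $c_1=k=1$, $\alpha=\beta$ and edge budget $c_2$, whose adjustable edges have baseline $p$ and interval $I$. Every strategy with $U(\mathbf x)\ge r\cdot\OPT-\xi$ has $x_{\mathrm{dec}}\ge r-3/L$ if $\varphi\le\xi$, and $1-x_{\mathrm{dec}}\ge r-3/L$ if $\varphi\ge1-\xi$.
\end{lemma}
\emph{Proof:} Take the decoy and $L$ disjoint copies of the following graph. A root has $Z=(N+1)(|\Omega|+1)$ private leaves and an adjustable edge to each of $N$ set nodes. Each set node points to the nodes of its elements. Each element node has $N$ private leaves. Let $\alpha=\beta=1+Z+(N+1)t$.

An outbreak from a root reaches $\alpha$ nodes exactly when the open sets cover at least $t$ elements. The only other seed that can reach $\alpha$ nodes is the center of the decoy. A seed always lies in its own window.

If $\varphi\le\xi$, a monitor on that center shows $\OPT\ge1-\xi$. The attack from the center then shows $x_{\mathrm{dec}}\ge U(\mathbf x)\ge r-2\xi\ge r-3/L$.

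If $\varphi\ge1-\xi$, the best attack on the least monitored copy shows $U(\mathbf x)\le\xi+(1-x_{\mathrm{dec}})/L$. A monitor placed uniformly on the $L$ roots and the center shows $\OPT\ge1/(L+1)$. Hence $1-x_{\mathrm{dec}}\ge rL/(L+1)-2L\xi\ge r-3/L$. $\Box$

\begin{theorem}\label{thm:gap}
Assume Gap-ETH. No algorithm guarantees $U(\mathbf x)\ge r\cdot\OPT-\xi$ in time $2^{o(\kappa^2)}\mathrm{poly}(n)$, even for $c_1=k=1$ and centered intervals. For any function $\kappa_0(n)=\omega(\sqrt{\log n})$, none does so in polynomial time on all games with $\kappa\le\kappa_0(n)$.
\end{theorem}
\emph{Proof:} Given a formula with $\ell$ clauses, form the usual graph $\Gamma$ on its $N\le3\ell$ literal occurrences. Two occurrences are adjacent if they share a clause or contradict each other. The degrees are at most $\Delta=\lceil\Delta_0\rceil+2$, and the independence number equals the maximum number of satisfiable clauses. Let $e(Y)$ be the number of edges inside a vertex set $Y$. In the satisfiable case, some $Y$ has $|Y|=\ell$ and $e(Y)=0$. In the other case, deleting one end of each inner edge shows that
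\begin{equation}\label{eq:is}
|Y|-e(Y)\le(1-\delta_0)\ell\quad\text{for all }Y.
\end{equation}

Make a set $C_j$ for each vertex $j$. Each edge $ij$ of $\Gamma$ contributes two elements that lie in $C_i$ and $C_j$ only. Each $C_j$ also receives $\Delta-\deg(j)$ private elements. Take $p=1/2$, $I=[1/2-s,1/2+s]$ and $c_2=\ell$, with $s\le1/2$ chosen below.

Coverage is monotone, so the best manipulation raises some set $Y$ of at most $\ell$ probabilities to $1/2+s$. Let $s_j=s$ for $j\in Y$, and $s_j=0$ otherwise. In expectation, an edge $ij$ leaves $2(\frac12-s_i)(\frac12-s_j)$ elements uncovered, and a vertex $j$ leaves $(\Delta-\deg j)(\frac12-s_j)$ private elements uncovered. The expected coverage is therefore
\[
E_0+s\Delta|Y|-2s^2e(Y)=E_0+(s\Delta-2s^2)|Y|+2s^2\big(|Y|-e(Y)\big),
\]
where $E_0$ is its easily computed value for $Y=\emptyset$. In the satisfiable case it can equal $E_0+s\Delta\ell$. In the other case it is at most $E_0+s\Delta\ell-2s^2\delta_0\ell$, by \eqref{eq:is}. Put $t=\lceil E_0+s\Delta\ell-s^2\delta_0\ell\rceil$.

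Opening one set changes the coverage by at most $2\Delta$. By McDiarmid's inequality, a deviation of $s^2\delta_0\ell$ in a given direction has probability at most $\exp(-s^4\delta_0^2\ell/(6\Delta^2))$. This is at most $\xi$ for a suitable $s=\Theta(\ell^{-1/4})$. So $\varphi\ge1-\xi$ in the satisfiable case and $\varphi\le\xi$ in the other, and Lemma \ref{lem:gadget} separates the two.

The game has size $O(\ell^2)$ and distortion $\kappa=16s^2\ell=\Theta(\sqrt\ell)$. Time $2^{o(\kappa^2)}\mathrm{poly}(n)$ would thus be $2^{o(\ell)}$.

For the second statement, suppose the time is $O(n^a)$. Add isolated nodes until $n=\lceil2^{\lambda_0\ell/(2a)}\rceil$. This does not affect the proof of Lemma \ref{lem:gadget}. For large $\ell$ we have $\kappa=O(\sqrt{\log n})\le\kappa_0(n)$, and the running time again contradicts Gap-ETH. $\Box$

\begin{theorem}\label{thm:seth}
Assume SETH, and fix $c\ge2$ and $0<\delta<1$. No $r$-approximation algorithm runs in time $O((n+m)^{c-\delta})$ in either of these settings with $k=1$:
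(a) $c_1=1$ and $c_2=c$, with unrestricted distortion;
(b) $c_1=c$ and $c_2=0$.
\end{theorem}
\emph{Proof:} Take $N$ sets whose union $\Omega$ has size $\mathrm{polylog}(N)$. For (a), apply Lemma \ref{lem:gadget} with $p=0$, $I=[0,1]$ and $t=|\Omega|$. Then $\varphi=1$ if $c$ sets cover $\Omega$, and $\varphi=0$ otherwise.

For (b), we may assume that no $c-1$ sets cover $\Omega$, since this can be checked in time $N^{c-1}\mathrm{polylog}(N)$. Create one node per element, with $w=|\Omega|+2c$ private leaves. Create $L$ nodes per set, each pointing to a private relay that points to the elements of the set. Let $\alpha=w|\Omega|$ and $\beta=c+1$, and add the decoy. All seeds lie in the window.

Consider an attack that does not seed the center of the decoy. If it misses an element node, it infects at most $(|\Omega|-1)(w+1)+2c<\alpha$ nodes. So it reaches $\alpha$ nodes only if a cover exists and all $c$ seeds lie outside the decoy.

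If there is no cover, then $\OPT=1$ and $x_{\mathrm{dec}}\ge r$. If there is a cover, its $L$ copies give attacks that reach $\alpha$ nodes and have disjoint windows, so $U(\mathbf x)\le1/L$. Suppose in this case that $x_{\mathrm{dec}}\ge1/2+1/L$. Double all probabilities outside the decoy and put the remaining mass, at least $2/L$, on its center. The new strategy has utility at least $2U(\mathbf x)\ge2r\cdot\OPT>\OPT$, which is impossible. Hence $x_{\mathrm{dec}}<1/2+1/L<r-2/L$, and the two cases are separated.

Both games have size $N\,\mathrm{polylog}(N)$, so either algorithm would contradict SETH. $\Box$

\section{Conclusion}

For a fixed number of seeds and a fixed $\eps$, the $(\alpha,\beta)$-Monitoring game can be approximated within $1-1/\eu-\eps$ in randomized polynomial time whenever the distortion is bounded, however many edges are altered. With a small fixed additive loss, the dependence on the distortion is $2^{\Theta(\kappa^2)}$ under Gap-ETH. These are worst-case bounds with large constants, and we have not tested the algorithm experimentally. We do not know whether the exponent in the purely multiplicative bound $n^{O(\kappa^2)}$ is optimal. It is also open whether the distortion can be replaced by relative entropy, which charges less for edges of very small probability.

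\begin{thebibliography}{99}
\small
\bibitem{as} A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 2004.
\bibitem{blt} G. Blanc, J. Lange, and L.-Y. Tan. Provably efficient, succinct, and precise explanations. \emph{NeurIPS}, 2021.
\bibitem{chen} R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis. Robust optimization for non-convex objectives. \emph{NeurIPS}, 2017.
\bibitem{dkm} I. Diakonikolas, D. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. \emph{NeurIPS}, 2019.
\bibitem{dinur} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 1998.
\bibitem{follmer} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, 1985.
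\bibitem{fs} Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econ. Behav.}, 1999.
\bibitem{haghtalab} N. Haghtalab, A. Laszka, A. Procaccia, Y. Vorobeychik, and X. Koutsoukos. Monitoring stealthy diffusion. \emph{ICDM}, 2015.
\bibitem{hk14} X. He and D. Kempe. Stability of influence maximization. \emph{KDD}, 2014.
\bibitem{hk16} X. He and D. Kempe. Robust influence maximization. \emph{KDD}, 2016.
\bibitem{karimi} M. Karimi, M. Lucic, H. Hassani, and A. Krause. Stochastic submodular maximization: the case of coverage functions. \emph{NeurIPS}, 2017.
\bibitem{ks} Y. Kawase and H. Sumita. Randomized strategies for robust combinatorial optimization. arXiv:1805.07809, 2018.
\bibitem{kkt} D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. \emph{KDD}, 2003.
\bibitem{kb} F. Koriche and L. Bounia. Learning global probabilistic explanations. arXiv:2611.29493, 2026.
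\bibitem{krause} A. Krause, A. Roper, and D. Golovin. Randomized sensing in adversarial environments. \emph{IJCAI}, 2011.
\bibitem{lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2013.
\bibitem{mr} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. \emph{ICALP}, 2017.
\bibitem{pw} M. P\u{a}tra\c{s}cu and R. Williams. On the possibility of faster SAT algorithms. \emph{SODA}, 2010.
\bibitem{tang} S. Tang. Towards robust monitoring of stealthy diffusion. arXiv:1804.05932, 2018.
\bibitem{wilder} B. Wilder. Equilibrium computation and robust optimization in zero sum games with submodular structure. arXiv:1710.00996, 2017.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

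\end{document}
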